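\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newenvironment{pf}[1][Proof]{\par\emph{#1:}\ }{\hfill$\blacksquare$\par\medskip}

\title{Finiteness of the Optimal Outputs and an Exact Optimality Condition for the Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $N$-user discrete memoryless multiple-access channel (MAC) with
finite alphabets, the solutions of the Kuhn-Tucker conditions are shown to
induce only finitely many output distributions. Their number is bounded
explicitly by the alphabet sizes. This is the counterpart of the uniqueness
of the optimal output of a single-user channel. It extends, with conditional
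output distributions, to every weighted sum of rates. A necessary and
sufficient condition for optimality is then proved: the classical minimax
formula for the capacity holds for the MAC once the tangent to $-t\log t$ is
replaced by a Hermite interpolant of finite order, taken in a root of $t$
if some transition probabilities vanish. If all transition probabilities are
at least $\delta>0$, one order, depending only on $\delta$ and the alphabet
sizes, serves for the whole capacity region. The order is not explicit. The
sets of optimal inputs are semialgebraic, and every non-empty compact
semialgebraic set is an affine image of one of them. There can be
exponentially many optimal outputs, and a continuum of them if the output
alphabet is infinite.
\end{abstract}

\section{Introduction}

The theory of the capacity of a discrete memoryless channel (DMC) rests on
two facts \cite[Sec.~4.5]{Gallager}. All optimal inputs induce the same
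output distribution. An input is optimal exactly when it passes the
Kuhn-Tucker test against this one distribution. Both facts come from
concavity. For the multiple-access channel (MAC) the mutual information is
maximized over product distributions, concavity is lost, and both facts fail.
The question is what takes their place.

We show that each fact survives in a finite form, for every MAC with finite
alphabets. First, the solutions of the Kuhn-Tucker conditions induce only
\emph{finitely many} output distributions. The solutions may fill curves and
surfaces, but the output cannot move along them. The same holds for every
weighted sum of rates, with the conditional output distributions seen by a
successive decoder.

Second, we obtain a \emph{necessary and sufficient condition} for
optimality. The single-user test bounds $-t\log t$ by a tangent line. We
bound it by a Hermite interpolant with several nodes, and prove that the
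resulting upper bound on the capacity is exact for some finite number of
nodes. Thus every optimal input has a finite algebraic certificate of global
optimality. The number of nodes is not explicit. It is uniform over all
weights and all channels of a given size whose transition probabilities are
at least a given $\delta>0$.

Third, we determine the possible shapes of the set of optimal inputs. It is
always semialgebraic, and for distinct positive weights it is a finite union
of products of polytopes. For the sum rate of two users, every non-empty
compact semialgebraic set occurs as its affine image.

The argument runs as follows. We first prove that the output is constant
along any analytic arc of stationary inputs. This gives the finiteness. We
next show that the mutual information falls below the capacity at least
polynomially fast as the output leaves a finite set. This leaves enough room
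to absorb the error of the interpolant.

The capacity region of the MAC is due to Ahlswede \cite{Ahlswede} and Liao
\cite{Liao}. Watanabe \cite{W96} gave optimality conditions for two users
and a binary output. Watanabe and Kamoi \cite{WK} reduced the sum capacity of
any MAC to that of \emph{elementary} MACs, whose input alphabets are no
larger than the output alphabet. They also asserted that the Kuhn-Tucker
conditions are sufficient for an elementary MAC, arguing that all solutions
share one value. B\"uhler and Wunder \cite{BW} refuted this assertion with a
binary example. For a subclass of binary channels and weights they showed
that there is at most one interior stationary point. Calvo \emph{et al.}
\cite{Calvo} bounded the capacity by dropping the independence of the inputs.
Leditzky \emph{et al.} \cite{LALS} proved that computing the capacity region
to inverse polynomial precision is NP-hard. Seshadri \emph{et al.}
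\cite{SLSS} showed that the bound of \cite{Calvo} can be arbitrarily loose,
and gave search algorithms for a prescribed precision. The main second-order
converse of Yavas and Tan \cite{YT} takes uniqueness of the optimal input as
a hypothesis. We know of no earlier finiteness theorem for the optimal
outputs of a general MAC, and of no dual bound shown to be exact at a finite
order for every MAC.

Our main tool comes from Ax's proof of the functional Schanuel conjecture
\cite{Ax}. In 2026 Wang used Ax's theorem to show that a homoscedastic
Gaussian mixture has finitely many critical points. Am\'endola and Rodriguez
\cite{AR} and Okuno \cite{Okuno}, who both describe that work, extended it to
all Gaussian mixtures. The criterion of \cite{AR} requires a finite-fiber
condition and concludes that the critical set is finite. Neither is true for
the MAC. We use instead the differential forms in Ax's proof, together with
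the positivity of divergence. One-sided Hermite interpolation is a classical
device, used for example by Cohn and Kumar \cite{CK}. Convergent algebraic
approximations of the logarithm are used for entropy optimization in
\cite{FSP}. Our examples are in the spirit of the game channels of
\cite{LALS} and of Datta's universality theorem for Nash equilibria
\cite{Datta}.

Section~\ref{S:def} defines the output profile and the tests.
Section~\ref{S:main} states the theorems. Section~\ref{S:feat} develops the
features of the entropy on which they depend and proves
Theorem~\ref{T:finite}. Section~\ref{S:two} treats two-user elementary MACs.
Section~\ref{S:proof} proves Theorem~\ref{T:dual}, and Section~\ref{S:concl}
concludes.

\section{Output Profile of MAC}\label{S:def}

This section fixes the notation. Logarithms are natural. We write
$\eta(t)=-t\log t$, with $\eta(0)=0$, and $H(r)=\sum_j\eta(r_j)$.

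\emph{A MAC of type $(n_1,\dots,n_N;m)$} has input alphabets of sizes $n_k$,
an output alphabet of size $m$, and transition probabilities $P(j|i)$, where
$i=(i_1,\dots,i_N)$. We assume that every output letter has positive
probability under some input. The MAC is elementary if $n_k\le m$ for all
$k$. It is \emph{positive} if all $P(j|i)>0$.

\emph{An input probability distribution (IPD) vector} is a point
$p=(p_1,\dots,p_N)$ of the product $X=X_1\times\dots\times X_N$ of the input
simplices. Each $p$ lies in the relative interior of exactly one face
$F=F_1\times\dots\times F_N$ of $X$, called its minimal face. Put
$p(i)=\prod_kp_k(i_k)$. The output distribution is
$q=\sum_ip(i)P(\cdot|i)$, and the mutual information is
\[
I(p)=H(q)-h(p),\qquad h(p)=\sum_ip(i)H(P(\cdot|i)).
\]
The channel capacity, or sum capacity, is $C=\max_XI$.

\emph{A weight} is a vector $\mu$ with $1=\mu_1\ge\dots\ge\mu_N\ge0$. Every
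non-zero non-negative vector takes this form after scaling and renumbering
the users. Put $\lambda_k=\mu_k-\mu_{k+1}$, with $\mu_{N+1}=0$.

\emph{A tail} is a list $a=(k;i_{k+1},\dots,i_N)$ with $1\le k\le N$. Its
mass $w_a$ and its conditional output distribution $r_a=(r_{aj})_j$ are
\begin{align*}
w_a(p)&=\lambda_k\,p_{k+1}(i_{k+1})\cdots p_N(i_N),\\
r_{aj}(p)&=\sum_{i_1,\dots,i_k}p_1(i_1)\cdots p_k(i_k)P(j|i).
\end{align*}
Both are polynomials in $p$. The weighted sum of the rates obtained by
decoding the users in the order $N,\dots,1$ is
\begin{equation}\label{E:Imu}
I_\mu(p)=\sum_aw_a(p)H(r_a(p))-h(p).
\end{equation}
By the coding theorem, $C_\mu=\max_XI_\mu$ is the maximum of
$\sum_k\mu_kR_k$ over the capacity region. The numbers $C_\mu$, for all
orderings of the users, therefore determine the region. An IPD vector is
\emph{optimal} if $I_\mu(p)=C_\mu$.

\emph{The profile} of $p$ is the family $(r_a(p))$ indexed by the
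\emph{active} tails, those with $w_a(p)>0$. For $\mu=(1,\dots,1)$ the only
active tail has $k=N$. In that case $I_\mu=I$ and the profile is just $q$.

\emph{A stationary IPD vector} is a critical point of the restriction of
$I_\mu$ to the relative interior of its minimal face. This is the equality
part of the Kuhn-Tucker conditions. Hence all solutions of those conditions,
all local maxima and all optimal IPD vectors are stationary.

\emph{A test of order $(K,\nu)$}, for positive integers $K$ and $\nu$,
assigns to each pair $(a,j)$ a list of $K$ nodes in $(0,1]$, with repetitions
allowed. Let $\varphi_{aj}$ be the polynomial of degree less than $2K$ that
agrees with $\eta$ up to the derivative of order $2l-1$ at each node listed
$l$ times. With $s_{aj}=r_{aj}(p)^{1/\nu}$ and $0^0=1$, the test defines
\begin{equation}\label{E:test}
\hat I(p)=\sum_{a,j}w_a(p)\,\nu\,s_{aj}^{\nu-1}\varphi_{aj}(s_{aj})-h(p).
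\end{equation}
This is a polynomial in $p$ and $s$. For $\nu=1$ it is a polynomial in $p$.

\emph{A semialgebraic set} is a finite union of sets given by finitely many
real polynomial equations and inequalities. Projections and closures of
semialgebraic sets are semialgebraic \cite{BCR}. An \emph{arc} is a
real-analytic map defined on an open interval.

\section{Main Result}\label{S:main}

The first theorem replaces the uniqueness of the optimal output.

\begin{theorem}\label{T:finite}
For every MAC of type $(n_1,\dots,n_N;m)$ and every weight $\mu$, the
stationary IPD vectors have finitely many profiles. Their number is at most
\begin{equation}\label{E:count}
2^{\,n+d(d-1)/2}\,(4N)^{2n+d}\,\bigl(4N(2n+d)+1\bigr)^{d},
\end{equation}
where $n=\sum_kn_k$, and $d$ is $m$ times the number of tails with
$\lambda_k>0$. In particular, the solutions of the Kuhn-Tucker conditions for
the channel capacity induce finitely many output distributions, and
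(\ref{E:count}) applies with $d=m$.
\end{theorem}

No genericity or rank condition is assumed. The inputs themselves need not be
finite in number. For example, if the output is the product of two bits, the
optimal IPD vectors fill the hyperbola $p_1(1)p_2(1)=1/2$.

The second theorem replaces the Kuhn-Tucker test.

\begin{theorem}\label{T:dual}
For every MAC with finite alphabets and every weight $\mu$, each test
satisfies $\hat I\ge I_\mu$ on $X$, and there is an order $(K,\nu)$ such that
\begin{equation}\label{E:minimax}
C_\mu=\min_{\text{tests of order }(K,\nu)}\ \max_{p\in X}\ \hat I(p).
\end{equation}
Hence $\bar p$ is optimal if and only if some test satisfies
\begin{equation}\label{E:cond}
\hat I(p)\le I_\mu(\bar p)\quad\text{for all }p\in X .
\end{equation}
If all $P(j|i)\ge\delta>0$, then (\ref{E:minimax}) holds for all weights with
$\nu=1$ and with a $K$ that depends only on $\delta$ and the type.
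\end{theorem}

To see the relation with the DMC, take $\mu=(1,\dots,1)$ and $K=\nu=1$. Let
the nodes be the entries of a positive distribution $\bar q$. Then
$\hat I(p)=\sum_ip(i)D(P(\cdot|i)\|\bar q)$, where $D$ is the divergence, and
(\ref{E:cond}) reads
\[
D(P(\cdot|i)\|\bar q)\le I(\bar p)\quad\text{for all }i .
\]
For $N=1$ this is the Kuhn-Tucker test. For $N\ge2$ it gives the relaxed
bound of \cite{Calvo}. Theorem~\ref{T:dual} says that the gap of that bound
closes completely at a finite order. Since (\ref{E:cond}) is a polynomial
inequality on a semialgebraic set, the Positivstellensatz
\cite[Sec.~4.4]{BCR} certifies it by a single sum-of-squares identity with
real coefficients.

The first theorem also governs the shape of the optimal inputs.

\begin{theorem}\label{T:shape}
For every MAC with finite alphabets and every weight, the set of optimal IPD
vectors is compact and semialgebraic. If $\mu_1>\dots>\mu_N>0$, it is a
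finite union of products $Q_1\times\dots\times Q_N$ of polytopes
$Q_k\subset X_k$.
\end{theorem}

\begin{pf}
Compactness follows from continuity. By Theorem~\ref{T:finite} the optimal
IPD vectors have finitely many profiles $\bar r$. The set of $p$ with profile
$\bar r$ is semialgebraic. On this set $I_\mu$ equals the polynomial
\begin{equation}\label{E:frozen}
\sum_aw_a(p)H(\bar r_a)-h(p),
\end{equation}
where the sum is over the tails indexing $\bar r$. This proves the first
claim.

Now suppose that all $\lambda_k>0$. Let $\bar p$ be optimal, with minimal
face $F$ and profile $\bar r$. Put $\bar r_{(0;i)}=P(\cdot|i)$. Let $Q_k'$ be
the polytope of those $p_k\in F_k$ for which
\[
\sum_{i_k:\,\bar p_k(i_k)>0}p_k(i_k)\,\bar r_{(k-1;i_k,\dots,i_N)}
=\bar r_{(k;i_{k+1},\dots,i_N)}
\]
for all tails $(k;i_{k+1},\dots,i_N)$ active at $\bar p$. It contains
$\bar p_k$. Take $p\in\prod_kQ_k'$. Induction on $k$ gives $r_a(p)=\bar r_a$
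for the tails active at $\bar p$, and all other tails have $w_a(p)=0$. So
$I_\mu$ equals (\ref{E:frozen}) on $\prod_kQ_k'$, and is affine there in each
$p_k$ separately.

Let $Q_k$ be the smallest face of $Q_k'$ containing $\bar p_k$. Then
$I_\mu(\bar p)$ is an average, with positive coefficients, of the values at
all vertices of $\prod_kQ_k$. All these values must equal $C_\mu$, so the
whole product is optimal. Only finitely many such products arise, because
$F$ and $\bar r$ range over finite sets.
\end{pf}

The last theorem shows that these results have the right form.

\begin{theorem}\label{T:sharp}
The following hold for the channel capacity of two-user MACs.
\begin{enumerate}
\item Every non-empty compact semialgebraic set is an affine image of the set
of optimal IPD vectors of a positive elementary MAC.
\item For each $D\ge1$, some positive elementary MAC of type
$(2D+2,D+1;6D+4)$ has exactly $2^D$ optimal output distributions.
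\item Some MAC with input alphabets of sizes $6$ and $3$ and an infinite
output alphabet has a continuum of optimal output distributions.
\end{enumerate}
\end{theorem}

Part 1) is the converse of the first claim of Theorem~\ref{T:shape}. By
part 2) and (\ref{E:count}), the largest number of optimal outputs of a
two-user elementary MAC lies between $2^{\Omega(m)}$ and $2^{O(m^2)}$. By
part 3), Theorem~\ref{T:finite} needs a finite output alphabet, although for
one user the optimal output is unique for any output alphabet.

\section{Features of the Entropy}\label{S:feat}

We establish six properties in turn.

Property \emph{A} concerns \emph{logarithms and derivations}. It turns a
relation with variable coefficients into one with constant coefficients.
Property \emph{B} is \emph{rigidity}: the arguments of the entropy are
constant along an arc of critical points. Property \emph{C} is \emph{the
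number of profiles}, which is Theorem~\ref{T:finite}.

Property \emph{D} extends rigidity to \emph{semialgebraic constraints}.
Property \emph{E} derives from it a \emph{growth} estimate when all
probabilities stay away from zero. Property \emph{F} extends the estimate to
\emph{every MAC}. It is the only one used in the proof of
Theorem~\ref{T:dual}.

\subsection{Logarithms and Derivations}

Let $\mathcal M$ be the field of fractions of the real-analytic functions on
an open interval $J$. A \emph{derivation} is an $\R$-linear map
$\partial:\mathcal M\to\mathcal M$ with
$\partial(fg)=f\,\partial g+g\,\partial f$. One derivation is $D_t=d/dt$,
whose kernel is $\R$. Every derivation obeys the chain rule for polynomials,
but it need not obey it for the logarithm.

The two steps in the next proof are those of Ax \cite{Ax}; for the second,
see also Rosenlicht \cite{Ros}. We include them for completeness.

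\begin{lemma}\label{L:ax}
Let $\ell_i$ and $r_i>0$, $1\le i\le l$, be real-analytic on $J$, and put
$u_i=\log r_i$. Suppose that
\begin{equation}\label{E:rel}
\sum_i\ell_i\Bigl(\partial u_i-\frac{\partial r_i}{r_i}\Bigr)=0
\end{equation}
for every derivation $\partial$. Then for each $t_0\in J$ the function
$\sum_i\ell_i(t_0)u_i$ is constant.
\end{lemma}

\begin{pf}
Put $\omega_i(\partial)=\partial u_i-\partial r_i/r_i$. The derivations form
a vector space over $\mathcal M$, so the vectors $(\omega_i(\partial))_i$
form a subspace $V$ of $\mathcal M^l$. The commutator $[D_t,\partial]$ is a
derivation, and $\omega_i(D_t)=0$. Expanding both sides gives
\[
\omega_i([D_t,\partial])
=D_t\,\omega_i(\partial)-\partial\,\omega_i(D_t)=D_t\,\omega_i(\partial).
\]
Thus $V$ is stable under coordinatewise differentiation.

Take a basis of $V$ in reduced row echelon form. The derivative of a basis
vector lies in $V$ and vanishes in every pivot column, so it is zero. Hence
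$V$ has a basis of real vectors. By (\ref{E:rel}) the vector $(\ell_i)$ is
orthogonal to this basis, and therefore so is its value $c_i=\ell_i(t_0)$.
With $v=\sum_ic_iu_i$ we obtain
\begin{equation}\label{E:const}
\partial v=\sum_ic_i\,\frac{\partial r_i}{r_i}
\quad\text{for every derivation }\partial .
\end{equation}

Suppose that $v$ is not constant. Then it is transcendental over $\R$. Extend
it to a transcendence basis $\{v\}\cup\mathcal B$ of $\mathcal M$ over $\R$,
and put $\mathcal E=\R(\mathcal B)$. The derivative with respect to $v$ on
$\mathcal E(v)$ extends uniquely to a derivation $\partial$ of the algebraic
extension $\mathcal M$.

Let $\mathcal L$ be the finite extension of $\mathcal E(v)$ generated by the
$r_i$, and let $f_i\in\mathcal E(v)$ be the norm of $r_i$. By uniqueness of
extension, $\partial$ commutes with the embeddings of $\mathcal L$ in an
algebraic closure of $\mathcal E(v)$. So the trace of $\partial r_i/r_i$ is
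$\partial f_i/f_i$. Taking traces in (\ref{E:const}) gives
\[
[\mathcal L:\mathcal E(v)]=\sum_ic_i\,\frac{\partial f_i}{f_i}.
\]
The logarithmic derivative of a rational function of $v$ vanishes at
$v=\infty$, whereas the left side is a positive integer. This is a
contradiction.
\end{pf}

\subsection{Rigidity}

\begin{proposition}\label{P:rigid}
Let $z$, $w_a$ and $r_{aj}$ be finitely many real polynomials in
$\theta\in\R^D$, with $\sum_jr_{aj}=1$ identically for each $a$. Let $\gamma$
be an arc along which all $w_a$ and $r_{aj}$ are positive. If $\gamma$
consists of critical points of
\[
\Phi=z+\sum_aw_aH(r_a),
\]
then every $r_a$ is constant along $\gamma$.
\end{proposition}

\begin{pf}
Put $\ell_{aj}=w_ar_{aj}$ and $u_{aj}=\log r_{aj}$, so that
$\Phi=z-\sum\ell_{aj}u_{aj}$. Since $\sum_jr_{aj}=1$, we have
$\sum\ell_{aj}\nabla r_{aj}/r_{aj}=0$. Criticality therefore means
\begin{equation}\label{E:crit}
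\nabla z-\sum_{a,j}u_{aj}\nabla\ell_{aj}=0\quad\text{along }\gamma .
\end{equation}

Now compose all functions with $\gamma$ and regard them as elements of
$\mathcal M$. Let $\partial$ be any derivation. The chain rule for
polynomials and (\ref{E:crit}) give
$\partial z-\sum u_{aj}\,\partial\ell_{aj}=0$. Also $\Phi$ is constant along
$\gamma$, so $\partial\Phi=0$. Subtracting gives
$\sum\ell_{aj}\,\partial u_{aj}=0$. Moreover
\[
\sum_{a,j}\ell_{aj}\frac{\partial r_{aj}}{r_{aj}}
=\sum_aw_a\,\partial\Bigl(\sum_jr_{aj}\Bigr)=0 .
\]
Thus (\ref{E:rel}) holds. By Lemma~\ref{L:ax}, for all $t_0$ and $t$,
\begin{align*}
0&=\sum_{a,j}\ell_{aj}(t_0)\bigl(u_{aj}(t_0)-u_{aj}(t)\bigr)\\
&=\sum_aw_a(t_0)\,D\bigl(r_a(t_0)\,\|\,r_a(t)\bigr).
\end{align*}
Each $w_a(t_0)$ is positive, so each divergence is zero.
\end{pf}

\subsection{The Number of Profiles}

We use two published facts. First, a real-analytic set is a countable union
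of connected analytic manifolds \cite[Sec.~2]{BM}. Second, consider a subset
of $\R^{n'}$ defined by polynomial equations of degree at most $\beta$ in the
coordinates and in the exponentials of $d$ of them. By Khovanskii's theorem
\cite{Kh}, \cite[Cor.~3.3]{GV}, it has at most
\begin{equation}\label{E:kh}
2^{d(d-1)/2}(2\beta)^{n'}(2n'\beta+1)^d
\end{equation}
connected components.

\begin{pf}[Proof of Theorem~\ref{T:finite}]
Fix a face $F$. Each $w_a$ and each $r_{aj}$ has non-negative coefficients.
So it is either zero on $F$ or positive on the whole relative interior of
$F$. Discard the terms of (\ref{E:Imu}) in which one of them is zero on $F$.
In coordinates on the affine hull of $F$, Proposition~\ref{P:rigid} then
applies to $I_\mu$.

For each input letter $i_k$ used by $F$, introduce variables $x_{ki_k}$ and
$y_{ki_k}$, and put $p_k(i_k)=x_{ki_k}^2$. For each remaining pair $(a,j)$
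introduce a variable $u_{aj}$. Let $\Sigma$ be the set defined by
\[
x_{ki_k}y_{ki_k}=1,\qquad\sum_{i_k}x_{ki_k}^2=1,\qquad r_{aj}(p)=e^{u_{aj}},
\]
and by the following condition for each $k$: with $u$ held fixed, the
derivatives of $h+\sum w_ar_{aj}u_{aj}$ with respect to the $p_k(i_k)$ used
by $F$ are all equal. By (\ref{E:crit}), $\Sigma$ maps onto the stationary
IPD vectors with minimal face $F$.

Every tangent vector of an analytic manifold in $\Sigma$ is the velocity of
an arc in that manifold. By Proposition~\ref{P:rigid}, the profile is
constant on each connected analytic manifold in $\Sigma$. So it takes
countably many values on $\Sigma$. Being continuous, it is constant on each
connected component of $\Sigma$.

The equations have degree at most $2N$. They involve at most $2n+d$ variables
and at most $d$ exponentials. Apply (\ref{E:kh}) and sum over the faces, of
which there are fewer than $2^n$. This gives (\ref{E:count}).
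\end{pf}

\subsection{Rigidity under Constraints}

\begin{proposition}\label{P:constr}
Let $S$ be a semialgebraic set of tuples $(\zeta,(\omega_b),(r_b))$, where
$\zeta$ and the $\omega_b$ are real numbers and the $r_b$ are positive
probability vectors. Suppose that $\zeta\ge\sum_b\omega_bH(r_b)$ on $S$. If
equality holds along an arc in $S$ on which all $\omega_b>0$, then every
$r_b$ is constant along that arc.
\end{proposition}

\begin{pf}
Take as coordinates $\zeta$, the $\omega_b$, and all but one entry of each
$r_b$. By Whitney's decomposition of algebraic sets \cite{Wh}, $S$ is a
finite union of semialgebraic pieces with the following property. Near each
of its points, a piece is the common zero set of polynomials
$f_1,\dots,f_c$ with independent gradients.

The finitely many polynomials that describe the pieces have constant signs on
some subarc. That subarc lies in one piece. After shortening it, we may use
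one system $f_1,\dots,f_c$ along all of it. The function
$\sum\omega_bH(r_b)-\zeta$ attains its maximum over the piece at every point
of the subarc. So there are Lagrange multipliers $\xi_1,\dots,\xi_c$. They
are analytic along the subarc, since the gradients are independent.

Regard the $\xi_i$ as further coordinates. We then have an arc of critical
points of
\[
\sum_b\omega_bH(r_b)-\zeta+\sum_i\xi_if_i .
\]
By Proposition~\ref{P:rigid} each $r_b$ is constant on the subarc. By
analyticity it is constant on the arc.
\end{pf}

\subsection{Growth}

We call a set or function \emph{definable} if it is globally subanalytic.
Semialgebraic sets are definable, and so is $\eta$ on $[\delta,1]$ for
$\delta>0$. Definability is preserved by first-order definitions, such as
taking infima and suprema. We use the following facts \cite{DM,Paw}.
\begin{itemize}
\item \emph{Choice.} A definable family of non-empty sets has a definable
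selection.
\item \emph{Monotonicity.} In a definable family of functions on an interval,
each member is monotone between a uniformly bounded number of cut points.
\item \emph{Puiseux expansion.} A definable function of $\varepsilon>0$ is
either zero for all small $\varepsilon$, or asymptotic to
$A\varepsilon^\alpha$ as $\varepsilon\downarrow0$, with $A\ne0$ and $\alpha$
rational.
\item \emph{Puiseux expansion with a parameter.} Let $f$ be bounded and
definable on $J\times(0,1)$, where $J$ is an interval. Then there are a
non-degenerate compact subinterval $J'$ and an integer $l\ge1$ such that
$f(t,\varepsilon^l)$ agrees, for $t\in J'$ and small $\varepsilon>0$, with a
function analytic near $J'\times\{0\}$.
\end{itemize}

The next estimate has to hold even where a mass $w_a$ tends to zero. For this
reason the proof works at the scale of the vanishing masses.

\begin{proposition}\label{P:growth}
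Let $Y$ be a compact semialgebraic set and $\Pi$ a compact definable set. Let
$z,w_a,r_{aj}$ be finitely many polynomials in $(p,\pi)$. Suppose that on
$Y\times\Pi$ we have $w_a\ge0$, $r_{aj}\ge\delta>0$, $\sum_jr_{aj}=1$ and
\[
G:=z-\sum_aw_aH(r_a)\ge0 .
\]
Then there are $c>0$ and positive integers $L,M$ with the following property.
For each $\pi\in\Pi$ there is a non-empty set $T\subset[\delta,1]$ of at most
$M$ points such that
\[
G\ge c\,w_a\dist(r_{aj},T)^L\quad\text{on }Y\times\{\pi\},
\text{ for all }a,j .
\]
\end{proposition}

\begin{pf}
It suffices to treat one pair $(a,j)$, since we can afterwards take the union
of the sets $T$, the largest $L$ and the smallest $c$. For $t\in[\delta,1]$
put
\[
g_\pi(t)=\min\bigl\{1,\ \inf\{G/w_a:\ p\in Y,\ w_a>0,\ r_{aj}=t\}\bigr\},
\]
where the infimum of the empty set is $+\infty$. Let $\rho(\varepsilon)$ be
the supremum of the lengths of the intervals on which some $g_\pi$ is below
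$\varepsilon$, or zero if there are none. The function $\rho$ is definable,
non-decreasing and at most $1$. We claim that $\rho(\varepsilon)\to0$ as
$\varepsilon\downarrow0$.

\emph{Step 1: a family of near-zeros.} Suppose that the claim fails. Divide
$[\delta,1]$ into finitely many sufficiently short intervals. One of them,
$J$, has the property that for each $\varepsilon\in(0,1)$ some $g_\pi$ is
below $\varepsilon$ on $J$. Choose definably $\pi(\varepsilon)\in\Pi$ and
$p(t,\varepsilon)\in Y$, for $t\in J$, such that
\begin{equation}\label{E:family}
w_a>0,\qquad r_{aj}=t,\qquad G<\varepsilon w_a .
\end{equation}
Shrink $J$ to a compact interval and replace $\varepsilon$ by a power of
itself. We may then assume that $\pi(\varepsilon)$ and $p(t,\varepsilon)$ are
analytic near $J\times\{0\}$. The relations (\ref{E:family}) still hold for
small $\varepsilon>0$.

Shrink $J$ again. Along this family, each $w_b$ is now either
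$\varepsilon^{e_b}$ times an analytic function positive on $J\times\{0\}$, or
identically zero. In the latter case put $e_b=\infty$. Call $b$
\emph{moving} if the value of $r_b$ at $\varepsilon=0$ depends on $t$. By
(\ref{E:family}), $a$ is moving and $e_a<\infty$. Let $e$ be the least $e_b$
over the moving $b$. Then $G=O(\varepsilon^{e+1})$ along the family. If
$e_b<e$, then $b$ is not moving, so $r_b=\bar r_b+O(\varepsilon)$ for a
constant vector $\bar r_b$.

\emph{Step 2: an algebraic model at the scale $\varepsilon^e$.} Replace
$\pi(\varepsilon)$ by its Taylor polynomial of degree $e$. This changes
$z,w_b,r_b$ and $G$ by $O(\varepsilon^{e+1})$, uniformly on $Y$. From now on
$z,w_b,r_b$ are polynomials in $(p,\varepsilon)$. We have
$G\ge-O(\varepsilon^{e+1})$ on $Y$, and $G=O(\varepsilon^{e+1})$ along the
family.

Let $S$ be the semialgebraic set of $(p,\varepsilon)$, with $p\in Y$ and
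$0<\varepsilon<\varepsilon_0$, such that
\begin{align*}
|r_b-\bar r_b|&\le A\varepsilon&&\text{if }e_b<e,\\
|w_b|&\le A\varepsilon^{e+1}&&\text{if }e_b>e .
\end{align*}
For large $A$ and small $\varepsilon_0$ it contains the family. For $e_b<e$,
let $H_b$ be the Taylor polynomial of $H$ at $\bar r_b$ of degree $e$. Put
\[
\zeta=\varepsilon^{-e}\Bigl(z-\sum_{e_b<e}w_bH_b(r_b)\Bigr),\qquad
\omega_b=\varepsilon^{-e}w_b .
\]
These are rational functions of $(p,\varepsilon)$, and uniformly on $S$,
\begin{equation}\label{E:scale}
\varepsilon^{-e}G=\zeta-\sum_{e_b=e}\omega_bH(r_b)+O(\varepsilon).
\end{equation}

\emph{Step 3: the limit.} Let $S_0$ be the set of all limits of the tuples
$(\zeta,(\omega_b,r_b)_{e_b=e})$ along sequences in $S$ with
$\varepsilon\to0$. It is a slice of the closure of a semialgebraic set, so it
is semialgebraic. On $S_0$ the $r_b$ are positive probability vectors, and
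(\ref{E:scale}) gives $\zeta\ge\sum\omega_bH(r_b)$.

Along the family, $\omega_b$ and $r_b$ converge to analytic functions of $t$,
and the limit of $\omega_b$ is positive. By (\ref{E:scale}), $\zeta$
converges to the limit of $\sum\omega_bH(r_b)$. Thus $S_0$ contains an arc on
which equality holds and all $\omega_b>0$. By the choice of $e$, some $r_b$
is not constant on this arc. This contradicts Proposition~\ref{P:constr}, and
the claim is proved.

\emph{Step 4: the estimate.} By the claim and Puiseux expansion, there are
$A'>0$ and an integer $L\ge1$ with $\rho(\varepsilon)\le A'\varepsilon^{1/L}$
for all $\varepsilon>0$. Let $T$ consist of $\delta$, $1$ and the cut points
of $g_\pi$. Its size is bounded independently of $\pi$.

If $t\notin T$, then $g_\pi\le g_\pi(t)$ on the open interval between $t$ and
one of its two neighbors in $T$. Hence $\dist(t,T)\le\rho(\varepsilon)$ for
every $\varepsilon>g_\pi(t)$. It follows that
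$\dist(t,T)^L\le A'^Lg_\pi(t)$ for all $t$. Since $G\ge w_ag_\pi(r_{aj})$,
the proof is complete.
\end{pf}

\subsection{Growth for Every MAC}

\begin{proposition}\label{P:mac}
For every MAC with finite alphabets and every weight there are $c>0$,
positive integers $L,\nu$ and a finite non-empty set $T\subset(0,1]$ such
that
\begin{equation}\label{E:growth}
C_\mu-I_\mu\ \ge\ c\,w_a\,r_{aj}^{1-1/\nu}\dist(r_{aj},T)^L
\end{equation}
on $X$, for all $a,j$. If all $P(j|i)\ge\delta>0$, we can take $\nu=1$ and
$T\subset[\delta,1]$. In that case $c$, $L$ and a bound on $|T|$ depend only
on $\delta$ and the type.
\end{proposition}

\begin{pf}
For the second claim, take $Y=X$ and $z=C_\mu+h$ in
Proposition~\ref{P:growth}. The parameter $\pi$ lists $P$, $\mu$, the
entropies $H(P(\cdot|i))$ and $C_\mu$. The last two are continuous definable
functions of $(P,\mu)$ on the compact set where all $P(j|i)\ge\delta$. So the
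parameter set $\Pi$ is compact and definable, as required.

Now consider the first claim. The right side of (\ref{E:growth}) does not
increase when we enlarge $T$, $L$ or $\nu$. By compactness it suffices to
prove the claim near each point $p^0\in X$. Let $Y$ be the intersection of
$X$ with a small closed ball about $p^0$. Put
\[
Z_a=\{j:r_{aj}(p^0)=0\},\qquad\sigma_a=\sum_{j\in Z_a}r_{aj}.
\]
Obtain $r_a'$ from $r_a$ by deleting the entries in $Z_a$ and adding
$\sigma_a$ to one fixed remaining entry. The entries of $r_a'$ are
polynomials bounded away from zero on $Y$.

The sum $\sum_{j\in Z_a}\eta(r_{aj})$ lies between $\eta(\sigma_a)$ and
$\eta(\sigma_a)+\sigma_a\log m$. Hence $d_a:=H(r_a)-H(r_a')$ equals
$\eta(\sigma_a)+O(\sigma_a)$. If the ball is small enough, then
$\eta(\sigma_a)/2\le d_a\le2\eta(\sigma_a)$ on $Y$. Define
\[
G=C_\mu+h-\sum_aw_aH(r_a')=C_\mu-I_\mu+\sum_aw_ad_a .
\]
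This function is definable on $Y$, and $G\ge w_a\eta(\sigma_a)/2\ge0$ for
each $a$. Therefore the definable function
\[
\gamma_a(s)=\min\bigl\{1,\ \inf\{G/w_a:\ p\in Y,\ w_a>0,\ \sigma_a=s\}\bigr\}
\]
satisfies $\gamma_a(s)/s\to\infty$ as $s\downarrow0$. Its Puiseux exponent is
thus less than $1$. So there is $\nu\ge2$ with $\gamma_a(s)\ge s^{1-1/\nu}$
for all $a$ and all small $s>0$. On a smaller ball we get
\begin{equation}\label{E:small}
G\ge w_a\sigma_a^{1-1/\nu}.
\end{equation}
It follows that $w_ad_a\le2\sigma_a^{1/\nu}\log(1/\sigma_a)\,G$. After one
more shrinking, $\sum_aw_ad_a\le G/2$, and so
\[
C_\mu-I_\mu\ge G/2 .
\]

For $j\in Z_a$, (\ref{E:growth}) now follows from (\ref{E:small}). For
$j\notin Z_a$, apply Proposition~\ref{P:growth} to $G$, with $\Pi$ a single
point. It gives $G\ge c\,w_a\dist(r'_{aj},T)^L$. Also
$|r_{aj}-r_{aj}'|\le\sigma_a$, and $w_a\sigma_a^L\le G$ by (\ref{E:small}).
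Hence
\[
w_a\dist(r_{aj},T)^L\le2^L(1+1/c)\,G ,
\]
which proves (\ref{E:growth}) near $p^0$ with a new constant.
\end{pf}

\section{Two-User Elementary MAC}\label{S:two}

In this section we prove Theorem~\ref{T:sharp}. For $|x|\le1$ put
\[
\kappa(x)=\log2-H\Bigl(\frac{1+x}2,\frac{1-x}2\Bigr)
=\sum_{l\ge1}\frac{x^{2l}}{2l(2l-1)} .
\]
This function is even and vanishes only at $0$. It maps $(0,1)$ onto
$(0,\log2)$. All three parts of the theorem come from one construction.

\begin{lemma}\label{L:real}
Let $A$ be a finite set with at least two elements. Let
$g_0:A\times A\to\R$ and $g_1,\dots,g_M:A\times A\to(-1,1)$ be given, with
$M\ge1$. For independent random $x,y\in A$ put
\[
\Phi=\E g_0(x,y)-\frac1M\sum_{l=1}^M\kappa\bigl(\E g_l(x,y)\bigr).
\]
There is a positive elementary MAC of type $(2|A|,|A|;2(M+|A|+1))$, with
inputs $(x,s)\in A\times\{\pm1\}$ and $y\in A$, that has the following
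properties. An IPD vector is optimal if and only if $s$ is uniform and
independent of $x$, and the laws of $x$ and $y$ maximize $\Phi$. The output
distribution determines $\E g_1,\dots,\E g_M$.
\end{lemma}

\begin{pf}
The channel picks a branch at random, independently of the inputs. It outputs
the name of the branch and a random sign. The conditional mean of the sign is
a function $f$ of the inputs, which depends on the branch. The mutual
information is the average over the branches of $\E\kappa(f)-\kappa(\E f)$.

For a small $\varepsilon>0$ we use the following branches.
\begin{itemize}
\item $f=g_l(x,y)$, with probability $\varepsilon/M$, for each $l\ge1$.
\item $f=\frac s2\,\mathbf 1\{x=x_0\}$, with probability $\varepsilon/|A|$,
for each $x_0\in A$.
\item $f=s\,f_*(x,y)$, with probability $1-2\varepsilon$.
\end{itemize}
Here $f_*(x,y)\in(0,1)$ is defined by
\[
(1-2\varepsilon)\kappa(f_*)=\frac12+\varepsilon g_0
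-\frac\varepsilon M\sum_{l=1}^M\kappa(g_l).
\]
This is solvable for small $\varepsilon$ because $0<1/2<\log2$. Summing over
the branches gives
\begin{align*}
I={}&\frac12+\frac{\varepsilon\kappa(1/2)}{|A|}+\varepsilon\Phi
-(1-2\varepsilon)\kappa\bigl(\E[sf_*]\bigr)\\
&-\frac\varepsilon{|A|}\sum_{x_0}
\kappa\Bigl(\frac12\E\bigl[s\mathbf 1\{x=x_0\}\bigr]\Bigr).
\end{align*}
The last sum vanishes exactly when $s$ is uniform and independent of $x$. In
that case $\E[sf_*]=0$ as well. This proves the first property. The second
holds because $\E g_l$ is the mean of the output sign on branch $l$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{T:sharp}]
1) A compact semialgebraic set $S$ is a finite union of sets of the form
$\{f_1\ge0,\dots,f_l\ge0\}$ \cite[Thm.~2.7.2]{BCR}. Replace each inequality
$f_i\ge0$ by an equation $f_i=v_i^2$ in a new variable, and take the union.
This shows that $S$ is the projection of a compact algebraic set $V$. After
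adding variables for monomials, we may assume that $V$ is defined by
equations of degree at most two.

Enclose $V$ in a simplex with vertex set $A$. Identify the points of the
simplex with laws on $A$. When $x$ and $y$ have the same law, each equation
of $V$ can be written as $\E g_l(x,y)=0$. Equality of the two laws is
expressed in the same form, by the functions
$\mathbf 1\{x=x_0\}-\mathbf 1\{y=x_0\}$.

Scale all these functions into $(-1,1)$ and take $g_0=0$. Then $\Phi\le0$,
with equality exactly when the two laws coincide and lie in $V$. By
Lemma~\ref{L:real}, the map $p\mapsto p_2$ takes the optimal IPD vectors onto
$V$. Composing with the projection gives $S$.

2) Let $A\subset\R^D$ be the vertex set of a simplex that lies in the open
unit ball and has the origin in its interior. The means $u=\E x$ and $v=\E y$
determine the laws of $x$ and $y$. Let $\sigma$ be the uniform distribution
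on the $D$ coordinate vectors $\theta$. Take as $g_1,\dots,g_{2D}$ the
functions $\langle x,\theta\rangle$ and $\langle y,\theta\rangle$. For
$\beta>1$ take
\[
g_0=\frac\beta2\int\langle x,\theta\rangle\langle y,\theta\rangle\,
d\sigma(\theta).
\]
Put $\psi(t)=\beta t^2/2-\kappa(t)$ and
$\Psi(u)=\int\psi(\langle u,\theta\rangle)\,d\sigma$. Then
\begin{equation}\label{E:split}
2\Phi=\Psi(u)+\Psi(v)-\frac\beta2\int\langle u-v,\theta\rangle^2\,d\sigma .
\end{equation}
So $\Phi$ is maximal exactly when $u=v$ and $u$ maximizes $\Psi$ on the
simplex.

As a function of $t^2$, $\psi$ is strictly concave, with slope $(\beta-1)/2$
at zero. It therefore has exactly two maximizers $\pm t_\beta\ne0$, and
$t_\beta\to0$ as $\beta\downarrow1$. For $\beta$ close to $1$, the maximizers
of $\Psi$ on the simplex are the $2^D$ points $(\pm t_\beta,\dots,\pm
t_\beta)$. The output distribution determines $u$, so these give $2^D$
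distinct optimal outputs. The type is $(2D+2,D+1;6D+4)$.

3) Repeat the construction with $D=2$ and with $\sigma$ uniform on the unit
circle. The proof of Lemma~\ref{L:real} is unchanged, except that the average
over $l$ becomes an integral and the output alphabet becomes infinite.
Identity (\ref{E:split}) still holds, and now
\[
\Psi(u)=\frac{\beta-1}4|u|^2-\sum_{l\ge2}c_l|u|^{2l},\qquad c_l>0,
\]
where the $c_l$ do not depend on $\beta$. This is strictly concave in
$|u|^2$. For $\beta$ close to $1$ its maximizers form a small circle of
positive radius inside the triangle. Distinct points of this circle give
distinct optimal outputs.
\end{pf}

\section{Proof of Theorem~\ref{T:dual}}\label{S:proof}

We have to show that every test satisfies $\hat I\ge I_\mu$, and that some
test satisfies $\hat I\le C_\mu$ on $X$. When all $P(j|i)\ge\delta$, the
order of this test must also be uniform. Formula (\ref{E:minimax}) and
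condition (\ref{E:cond}) follow at once from these statements.

\begin{pf}
Let $\varphi$ be the interpolant of $\eta$ with nodes $\tau_1,\dots,\tau_K$.
For $s>0$,
\[
\eta(s)=\int_0^\infty\Bigl(1-\frac s{1+u}-\frac u{s+u}\Bigr)du .
\]
Interpolation reproduces affine functions of $s$. Put
$\omega(s)=\prod_i(s-\tau_i)^2$. The interpolant of $1/(s+u)$ is the
polynomial $(1-\omega(s)/\omega(-u))/(s+u)$. Interpolating under the integral
sign gives
\begin{equation}\label{E:err}
\varphi(s)-\eta(s)=\int_0^\infty\frac u{s+u}
\prod_{i=1}^K\Bigl(\frac{s-\tau_i}{u+\tau_i}\Bigr)^2du\ \ge0 .
\end{equation}
By continuity this also holds at $s=0$. Since
$\eta(s^\nu)=\nu s^{\nu-1}\eta(s)$, equations (\ref{E:Imu}) and
(\ref{E:test}) give
\begin{equation}\label{E:gap}
\hat I-I_\mu=\nu\sum_{a,j}w_a\,r_{aj}^{1-1/\nu}\,(\varphi_{aj}-\eta)(s_{aj}).
\end{equation}
This is non-negative, which proves the first statement.

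Now take $c,L,\nu,T$ from Proposition~\ref{P:mac}, and put
$\delta_0=\min T$. Let $K>L|T|$ and $K'=K-L|T|$. Give every pair $(a,j)$ the
same list of nodes. It contains $t^{1/\nu}$, repeated $L$ times for each
$t\in T$, and $K'$ further copies of $1$.

Let $r\in[0,1]$ and $s=r^{1/\nu}$. Since $|y-1|\le|y^\nu-1|$ for $y\ge0$, we
have
\[
\frac{|s-t^{1/\nu}|}{u+t^{1/\nu}}\le\frac{|r-t|}{t}\le\frac{|r-t|}{\delta_0}.
\]
Also $u/(s+u)\le1$, $|r-t|\le1$ and $|s-1|\le1$. So (\ref{E:err}) gives
\begin{align*}
\varphi(s)-\eta(s)
&\le\delta_0^{-2L|T|}\dist(r,T)^L\int_0^\infty\frac{du}{(1+u)^{2K'}}\\
&=\frac{\delta_0^{-2L|T|}}{2K'-1}\,\dist(r,T)^L .
\end{align*}
Let $d'$ be the number of pairs $(a,j)$. Substituting in (\ref{E:gap}) and
using (\ref{E:growth}), we obtain
\[
\hat I-I_\mu\le\frac{\nu\,d'\,\delta_0^{-2L|T|}}{c\,(2K'-1)}\,(C_\mu-I_\mu).
\]
For $K$ large enough the factor on the right is at most $1$. Then
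$\hat I\le C_\mu$ on $X$.

If all $P(j|i)\ge\delta$, then $\nu=1$ and $\delta_0\ge\delta$. Moreover $c$,
$L$, $d'$ and the bound on $|T|$ depend only on $\delta$ and the type. Hence
one $K$ serves for all such channels and all weights.
\end{pf}

\section{Conclusions}\label{S:concl}

Watanabe and Kamoi \cite{WK} sought to carry the theory of the DMC over to
the MAC by showing that all solutions of the Kuhn-Tucker conditions have the
same value. The solutions can have different values \cite{BW}, and the
optimal inputs can be as complicated as an arbitrary compact semialgebraic
set. What does carry over, for finite alphabets, concerns the output. One
optimal output distribution becomes finitely many, and the tangent line of
the Kuhn-Tucker test becomes an interpolant of finite order. With this change
the test is again necessary and sufficient, in every direction of the
capacity region.

The condition is exact, but we do not claim that it is efficient, and the
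hardness result of \cite{LALS} is unaffected. Our proof gives no explicit
bound on the order $K$ and no procedure for finding the nodes. It gives a
uniform order only when the transition probabilities are bounded away from
zero. An explicit order remains to be found. So does the true growth rate of
the number of optimal outputs, which for two-user elementary MACs lies
between $2^{\Omega(m)}$ and $2^{O(m^2)}$.

\end{document}
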